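\documentclass[10pt]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Normal Forms for Dynamic Time Warping:\\ Trading Length for the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic time warping (dtw) distance of condensed forms is a warping-invariant semi-metric. On time series of length $n$ it violates the triangle inequality by a factor of $\sqrt n$. Any other choice of one representative per warping class also gives a warping-invariant semi-metric. This article studies how much such a choice can gain. For real-valued time series and representatives of length at most $L$, the best factor is $\Theta(\sqrt{n/\log(2L/n)})$ whenever $n\le L\le n2^{n^{1/3}}$. For time series with integer values of magnitude at most $q$, much more is possible. For every $p>0$, length $nq^p$ suffices for the factor $n^{1/(p+2)}$, up to logarithms. This holds in every dimension, and the exponents are the best that do.
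\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

Two recordings of the same process rarely advance at the same speed. The \emph{dynamic time warping} (dtw) distance compensates for this by replicating elements of both time series before it compares them \cite{Sakoe1978}. The result violates two axioms of a metric, the identity of indiscernibles and the triangle inequality.

Jain \cite{Jain2018,Jain2019} restores the first axiom. He shows that time series at distance zero form equivalence classes, and he represents each class by its shortest member, the \emph{condensed form}. The dtw-distance of condensed forms is a warping-invariant semi-metric.

For the second axiom, only a relaxed version is known. On time series of length at most $n$, the triangle inequality holds up to a factor of $\sqrt n$ \cite{Buchin2021,Lemire2009}. This factor enters the guarantees of algorithms for averaging and clustering \cite{Buchin2021,Conradi2023}. Condensation does not lower it, and violations persist when only local extrema are kept \cite{Tralie2022}. Smaller factors have been obtained by changing the distance, for example by adding edit penalties \cite{Marteau2009} or by summing only the largest local costs \cite{Krivosija2025}.

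\medskip

This article keeps the dtw-distance and changes the representatives. A \emph{normal form} selects one member of each equivalence class. Every normal form gives a warping-invariant semi-metric, and we ask how close it can come to the triangle inequality. We know of no earlier normal form with a factor $o(\sqrt n)$ and of no earlier lower bound that covers all normal forms. The contributions are as follows.

\bigskip\noindent
\emph{1. No normal form turns the dtw-distance into a metric.}

If one normal form serves real-valued time series of all lengths, then its factor is at least $\sqrt{n-O(1)}$. In this setting condensed forms are asymptotically optimal, including the leading constant.

\bigskip\noindent
\emph{2. For real-valued time series of bounded length, the factor $\sqrt n$ can be beaten, at an exponential price.}

Representatives of polynomial length achieve order $\sqrt{n/\log n}$ and no better. For $1/3<\kappa<1/2$, the length needed for the factor $n^\kappa$ is $\exp(\Theta(n^{1-2\kappa}))$.

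\bigskip\noindent
\emph{3. For quantized time series, every factor $n^\kappa$ with $\kappa>0$ is achieved at a polynomial price.}

If the values are integers of magnitude at most $q$, then representatives of length polynomial in $n$ and $q$ suffice. For $\kappa<1/2$, a polynomial dependence on $q$ is necessary already for univariate time series. Our upper and lower bounds on the exponent of $q$ meet as the dimension grows.

\bigskip

Section~\ref{sec:results} states the results and explains the ideas behind them. Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:construction} constructs the normal forms. Section~\ref{sec:conclusion} lists what remains open.

\section{Results}\label{sec:results}

This section fixes the terminology and gives an overview of the theorems.

\subsection{The DTW-Distance and Condensed Forms}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. A \emph{time series} is a non-empty finite sequence $x=(x_1,\dots,x_{\abs x})$ in $\R^d$. The dimension $d\ge1$ is arbitrary, and $d=1$ is the setting of \cite{Jain2018}. The Euclidean norm is denoted by $\norm\cdot$ and the first unit vector by $\mathbf e$.

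A \emph{warping function} is a non-decreasing surjection $[\ell]\to[m]$. A \emph{warping walk} between $x$ and $y$ is a pair of warping functions $\phi:[\ell]\to[\abs x]$ and $\chi:[\ell]\to[\abs y]$. Its \emph{points} are the pairs $(\phi(u),\chi(u))$. The \emph{dtw-distance} is given by
\[
\delta(x,y)^2=\min_{(\phi,\chi)}\ \sum_{u}\norm{x_{\phi(u)}-y_{\chi(u)}}^2 .
\]
Repeated points cannot lower the cost, so this agrees with the usual definition.

An \emph{expansion} of $x$ replaces each element by one or more copies of itself. Thus $\delta(x,y)$ is the least Euclidean distance between expansions of $x$ and $y$ of equal length. A time series is \emph{irreducible} if consecutive elements differ. Every $x$ is an expansion of exactly one irreducible time series, its \emph{condensed form} $x^*$. We use two facts from \cite{Jain2018}, neither of which depends on $d$.
\begin{enumerate}
\itemsep0em
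\item We have $\delta(x,y)=0$ if and only if $x^*=y^*$.
\item For warping functions $\chi_1,\chi_2$ with the same codomain, there are warping functions $\theta_1,\theta_2$ with $\chi_1\circ\theta_1=\chi_2\circ\theta_2$. \hfill(\emph{pullback lemma})
\end{enumerate}

\subsection{Normal Forms}

Let $\T_n$ be the set of irreducible time series of length at most $n$. For $q\in\N$, let $\T_{n,q}\subseteq\T_n$ consist of those whose elements lie in $\Z^d$ and have norm at most $q$.

A \emph{normal form} $\rho$ on a set $\mathcal S$ of irreducible time series assigns an expansion $\rho(x)$ to each $x\in\mathcal S$. The number $w_i(x)\ge1$ of copies of $x_i$ is the \emph{weight} of that element. We set
\[
\delta_\rho(x,y)=\delta(\rho(x^*),\rho(y^*)).
\]
By the first fact, $\delta_\rho$ is a semi-metric on $\mathcal S$. It is warping-invariant because it depends only on condensed forms. The semi-metric of \cite{Jain2018} is the case in which all weights are one.

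The \emph{length} of $\rho$ is $L(\rho)=\sup_{x\in\mathcal S}\abs{\rho(x)}$. Its \emph{triangle constant} $K(\rho)$ is the least $K\in[1,\infty]$ such that
\begin{equation}\label{eq:triangle}
\delta_\rho(x,z)\le K\bigl(\delta_\rho(x,y)+\delta_\rho(y,z)\bigr)\qquad\text{for all }x,y,z\in\mathcal S .
\end{equation}

\begin{example}\label{ex:condensed}\em
With unit weights, the triangle constant on $\T_n$ is $\sqrt n$. The upper bound is the weak triangle inequality of \cite{Buchin2021,Lemire2009}. To see it, put optimal walks for $x,y$ and $y,z$ on a common domain by the pullback lemma and delete repeated index triples. Each point of either walk then occurs at most $n$ times. For the lower bound we use a small oscillation, as in \cite{Tralie2022}. Take $x=(0,\eps,0,\eps,\dots)$ of length $n$, $y=(0)$, and $z=(1)$, and let $\eps\to0$. \qed
\end{example}

\subsection{Approach and Results}

Example~\ref{ex:condensed} suggests a constraint on every normal form. If an isolated element is replaced by a tiny cluster, then the whole cluster can weigh only about $K^2$ times as much as the element did. A large cluster therefore contains a much lighter element, which we replace in turn. Since weights are positive integers, this descent must stop.

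\paragraph*{Theorem~\ref{thm:uniform}:}\emph{For every normal form $\rho$ on the set of all irreducible time series, there is an $n_0$ such that $K(\rho|_{\T_n})\ge\sqrt{n-n_0}$ for all $n>n_0$.}

\medskip

A normal form that may depend on $n$ can do better. For $L\ge n$, let $K(n,L)$ be the infimum of $K(\rho)$ over all normal forms on $\T_n$ of length at most $L$.

\paragraph*{Theorems~\ref{thm:lower-real} and~\ref{thm:upper-real}:}\emph{There is an absolute constant $C$ such that}
\[
\sqrt{\frac{n}{48\log(2L/n)}}\ \le\ K(n,L)\ \le\ C\left(\sqrt{\frac{n}{\log(2L/n)}}+n^{1/3}\right).
\]

\medskip

The bounds agree up to a constant for $L\le n2^{n^{1/3}}$. The construction weights an element by a function of the two adjacent jumps. It is related to the arc-length weighting of continuous dtw \cite{Buchin2022}, but the weights decrease only at scales where the time series has many jumps. Long representatives need not be written out, because the dtw-distance can be computed from run-length encodings \cite{Froese2023}.

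Quantization limits the depth of the descent, and the trade-off changes accordingly.

\paragraph*{Theorem~\ref{thm:upper-quant}:}\emph{For every $p>0$ there is a constant $C$ such that, for all $d$ and all $n,q\ge2$, some normal form $\rho$ on $\T_{n,q}$ satisfies}
\[
K(\rho)\le C\,n^{1/(p+2)}\log^C(nq)\qquad\text{\emph{and}}\qquad L(\rho)\le C\,nq^p\log^C(nq).
\]

\medskip

For $p>1$, two requirements compete. The weight of an oscillation must be able to fall like the $p$-th power of its amplitude. At the same time, a ramp must keep its total weight when it is sampled more densely. Powers of the jump sizes cannot do both. We therefore pass mass from coarse scales to fine scales, an idea familiar from the construction of doubling measures \cite{Volberg1988}. The additional difficulty is that time series which are close under some alignment must receive comparable masses, although each is weighted without knowledge of the other.

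\paragraph*{Theorem~\ref{thm:lower-quant}:}\emph{Fix $p>0$ and $d$. Let $n\to\infty$ with $\log q/\log n\to\infty$ and $\log q=n^{o(1)}$. If normal forms $\rho$ on $\T_{n,q}$ satisfy $K(\rho)\le n^{1/(p+2)+o(1)}$, then $L(\rho)\ge q^{pd/(d+p+2)-o(1)}$.}

\medskip

In this regime, Theorem~\ref{thm:upper-quant} gives length $q^{p+o(1)}$. Hence $p$ is the smallest exponent that works in all dimensions. For $d=1$, the best exponent lies between $p/(p+3)$ and $p$.

\section{Limits of Normal Forms}\label{sec:limits}

This section proves the lower bounds. We first express $\delta_\rho$ in terms of weights and then carry out the descent.

\subsection{Residuals}

Let $\pi$ be a warping walk between irreducible time series $x$ and $y$. The \emph{residual} $r_i$ of $x_i$ is the minimum of $\norm{x_i-y_j}$ over all points $(i,j)$ of $\pi$ with first coordinate $i$. The residual $r'_j$ of $y_j$ is defined symmetrically. We set
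\[
G(\pi)=\sum_i w_i(x)\,r_i^2+\sum_j w_j(y)\,{r'_j}^2 .
\]
We call $\pi$ \emph{tight} if $\norm{x_i-y_j}\in\{r_i,r'_j\}$ for each of its points $(i,j)$.

\begin{lemma}\label{lem:residual}
Every warping walk $\pi$ satisfies $\delta_\rho(x,y)^2\le G(\pi)$. Some tight walk satisfies $G(\pi)\le2\,\delta_\rho(x,y)^2$.
\end{lemma}

\begin{proof}
For each $i$ and each $j$, select a point of $\pi$ that attains the residual. The selected points cover all indices. Hence they form a tight walk with the same residuals. List them in order, with $w_i(x)$ copies of the point selected for $i$ and $w_j(y)$ copies of the point selected for $j$. This gives expansions of $\rho(x)$ and $\rho(y)$ at squared distance $G(\pi)$, which proves the first claim.

An optimal walk between $\rho(x)$ and $\rho(y)$ induces a walk $\pi$ between $x$ and $y$ of the same cost. In it, index $i$ occurs at least $w_i(x)$ times and index $j$ at least $w_j(y)$ times. So each of the two sums in $G(\pi)$ is at most $\delta_\rho(x,y)^2$. The selection above makes $\pi$ tight.
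\end{proof}

\subsection{The Effect of Clusters on Weights}

For $\eta>0$, an element $x_i$ is \emph{$\eta$-isolated} if $\norm{x_j-x_i}\ge\eta$ for all $j\ne i$, with equality for $j=i-1$ or $j=i+1$. A \emph{cluster} of size $s\ge2$ is a sequence of distinct points $c_1=0,c_2,\dots,c_s$ of $\Z^d$ in which consecutive points have distance one. Its \emph{radius} is $R=\max_j\norm{c_j}\ge1$.

\begin{lemma}\label{lem:cluster}
Let $x$ be irreducible, and let $x_i$ be $\eta$-isolated with weight $w$. Let $K\ge1$, $0<\zeta\le1/(4K)$, and $0<\eta'\le\zeta\eta/R$. Obtain $y$ from $x$ by replacing $x_i$ with $x_i+\eta'c_1,\dots,x_i+\eta'c_s$. Obtain $z$ by deleting $x_i$ and condensing. Then $y$ is irreducible, and its new elements are $\eta'$-isolated. If \eqref{eq:triangle} holds on $\{x,y,z\}$, then the total weight $W$ of the new elements satisfies
\[
W\le\frac{K^2w}{(1-2K\zeta)^2}\le4K^2w .
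\]
\end{lemma}

\begin{proof}
Each new element has distance at least $(1-\zeta)\eta\ge\eta'$ from every $x_j$ with $j\ne i$. This gives the claims on $y$. It also gives $\delta_\rho(y,z)\ge(1-\zeta)\eta\sqrt W$.

Between $x$ and $y$, match $x_i$ with all new elements and every other element with its copy. Only new elements have non-zero residuals, so Lemma~\ref{lem:residual} yields $\delta_\rho(x,y)\le\zeta\eta\sqrt W$. Between $x$ and $z$, match $x_i$ with the copy of its neighbor at distance $\eta$ and every other element with its own copy. Only $x_i$ has a non-zero residual, so $\delta_\rho(x,z)\le\eta\sqrt w$. Now \eqref{eq:triangle} gives $(1-\zeta)\sqrt W\le K(\zeta\sqrt W+\sqrt w)$, and the bound follows.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:uniform}
For every normal form $\rho$ on the set of all irreducible time series, there is an $n_0$ such that $K(\rho|_{\T_n})\ge\sqrt{n-n_0}$ for all $n>n_0$.
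\end{theorem}

\begin{proof}
Among all isolated elements of all irreducible time series, choose one of least weight $w$. Let $n_0$ be the length of its time series, and suppose that $K=K(\rho|_{\T_n})$ is finite. Apply Lemma~\ref{lem:cluster} with $s=n-n_0+1$. The new elements are isolated, so $W\ge sw$. Letting $\zeta\to0$ gives $s\le K^2$.
\end{proof}

\begin{theorem}\label{thm:lower-real}
For all $L\ge n$ we have $K(n,L)^2\ge n/(48\log(2L/n))$.
\end{theorem}

\begin{proof}
We may assume $n\ge3$. Let $\rho$ have length at most $L$ and finite triangle constant $K$. All elements of $(\mathbf e,2\mathbf e,\dots,\lceil n/2\rceil\mathbf e)$ are isolated, and one of them has weight at most $2L/n$. Lemma~\ref{lem:cluster} with $s=\lceil8K^2\rceil$ produces an isolated element of at most half the weight, and it increases the length by at most $8K^2$. Since $\lfloor n/2\rfloor\ge n/3$, we can do this $h=\lfloor n/(24K^2)\rfloor$ times within $\T_n$. Therefore $2^h\le2L/n$, and $n/(24K^2)\le h+1\le2\log(2L/n)$.
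\end{proof}

\begin{theorem}\label{thm:lower-quant}
Fix $p>0$ and $d$. Let $n\to\infty$ with $\log q/\log n\to\infty$ and $\log q=n^{o(1)}$. If normal forms $\rho$ on $\T_{n,q}$ satisfy $K(\rho)\le n^{1/(p+2)+o(1)}$, then $L(\rho)\ge q^{pd/(d+p+2)-o(1)}$.
\end{theorem}

\begin{proof}
Let $K=\max\{K(\rho),n^{1/(p+2)}\}$ and $s=\lfloor n/(2\log q)\rfloor$. A path that snakes through a lattice cube gives a cluster of size $s$ and radius at most $\sqrt d\,n^{1/d}$. Put $b=\lceil4K\sqrt d\,n^{1/d}\rceil$ and $h=\lfloor\log_bq\rfloor$.

Start with the first element of $(0,b^h\mathbf e)$. Apply Lemma~\ref{lem:cluster} $h$ times with $\eta'=\eta/b$, each time continuing with the lightest new element. All elements are integral and have norm at most $b^h\le q$. All lengths are at most $2+hs\le n$. Thus we stay in $\T_{n,q}$, and $L(\rho)\ge(s/(4K^2))^h$. The claim follows from
\[
\frac{s}{4K^2}=n^{p/(p+2)+o(1)}\qquad\text{and}\qquad h=\frac{(1+o(1))\log q}{\bigl(\frac1{p+2}+\frac1d\bigr)\log n}.\qedhere
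\]
\end{proof}

\section{Construction of Normal Forms}\label{sec:construction}

This section proves the upper bounds. Section~\ref{sub:axis} places three time series on one time axis. Section~\ref{sub:charging} shows that the error of a cheap alignment is small and varies little. Section~\ref{sub:edges} applies this to weights derived from jump sizes. Sections~\ref{sub:clocks} and~\ref{sub:quant} treat quantized time series with $p>1$.

\begin{notation}
We fix $p>0$ and put $P=p+2$, $\beta=2/(pP)$, and $N=3n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $p$ only. For a curve $F$ and an interval $I$, we write $\osc_IF$ for the diameter of $F(I)$.
\end{notation}

\subsection{A Common Time Axis}\label{sub:axis}

The \emph{curve} $\bar x:\R\to\R^d$ of $x\in\T_n$ interpolates the values $\bar x(i)=x_i$ linearly. Outside $[1,\abs x]$ it has constant velocity $Q\mathbf e$, where $Q>0$ will be specified. The intervals $[i,i+1]$ with $0\le i\le\abs x$ are the \emph{edges} of $x$. The first and the last edge are \emph{outer}, and the others are \emph{inner}. The \emph{length} of an edge is the distance that $\bar x$ travels on it.

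Each of our normal forms comes from atomless measures $\mu_x$ on $\R$ that give every edge a mass of at least $1/2$. The weights are
\begin{equation}\label{eq:weights}
w_i(x)=\lceil\mu_x([i-1,i+1])\rceil\le2\mu_x([i-1,i+1]).
\end{equation}

Fix $x,y,z$, and put $\Gamma=\delta_\rho(x,y)^2+\delta_\rho(z,y)^2$. To prove \eqref{eq:triangle}, it suffices to show $\delta_\rho(x,z)^2\le K^2\Gamma$. Take tight walks $\pi$ for $x,y$ and $\pi'$ for $z,y$ as in Lemma~\ref{lem:residual}. The pullback lemma provides warping functions $\phi,\chi,\psi$ on a common domain $[\ell]$ such that $(\phi,\chi)$ has the same points as $\pi$, and $(\psi,\chi)$ has the same points as $\pi'$. After deleting repeated triples, we have $\ell\le N$. Extend the three functions to $\R$, linearly between integers and with slope one outside $[1,\ell]$. We define
\[
X=\bar x\circ\phi,\qquad Y=\bar y\circ\chi,\qquad Z=\bar z\circ\psi,\qquad \xi=X-Y,\qquad \xi'=Z-Y .
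\]
The \emph{errors} $\xi$ and $\xi'$ are constant on $(-\infty,1]$ and on $[\ell,\infty)$. They do not depend on $Q$.

A \emph{step} is an interval $[u,u+1]$ with $u\in\{0,\dots,\ell\}$. On a step, $X$ either rests or moves along one edge of $x$. Let $\mu_X$ be the measure that vanishes where $X$ rests and is a copy of $\mu_x$ elsewhere. Define $\mu_Y$ and $\mu_Z$ likewise. Lemma~\ref{lem:residual} for the walk $(\phi,\psi)$, together with \eqref{eq:weights}, gives
\begin{equation}\label{eq:target}
\delta_\rho(x,z)^2\le4\sum_{\text{steps }\sigma}(\mu_X+\mu_Z)(\sigma)\,\max_\sigma\norm{X-Z}^2 .
\end{equation}

Next we spread the cost of $\pi$ over the time axis. The \emph{charge} of an edge of $x$ or $y$ is the largest residual, with respect to $\pi$, of an element at one of its ends. Let $\gamma$ be the measure on $[0,\ell+1]$ obtained by multiplying each of $\mu_X$ and $\mu_Y$ by the squared charge of its current edge and adding the two results. Define $\gamma'$ from $\pi'$ in the same way. Then
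\begin{equation}\label{eq:total}
\gamma(\R)+\gamma'(\R)\le G(\pi)+G(\pi')\le2\Gamma .
\end{equation}
On a step $\sigma$, the function $\norm\xi$ attains its maximum at an endpoint in $[\ell]$. By tightness, this maximum is a residual. If both $X$ and $Y$ move on $\sigma$, it follows that
\begin{equation}\label{eq:both}
\gamma(J)\ge\min\{\mu_X(J),\mu_Y(J)\}\,\max_\sigma\norm\xi^2\qquad\text{for all intervals }J\subseteq\sigma .
\end{equation}
Every statement on $X,\xi,\gamma$ has a counterpart for $Z,\xi',\gamma'$.

\subsection{The Cost of Errors}\label{sub:charging}

For an interval $I$, we set
\[
E(I)=\max_{u\in I\cap[\ell]}\norm{\xi(u)}\qquad\text{and}\qquad
V(I)=\max\Bigl(\sum_a\norm{\xi(u_a)-\xi(u_{a-1})}^p\Bigr)^{1/p}.
\]
The second maximum runs over increasing sequences in $I\cap[\ell]$. Empty maxima are zero.

\begin{lemma}\label{lem:charging}
Let $I$ be an interval in the interior of an interval $I'$, where $I=I'=\R$ is allowed. Let $Q\ge E(I)/2$ and $\lambda>0$. Suppose that the following holds for $F\in\{X,Y\}$.
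\begin{enumerate}
\itemsep0em
\item[(a)] If an interval $J\subseteq I'\cap[0,\ell+1]$ contains an integer, and $0<s\le\min\{\osc_JF,E(I)\}$, then $\mu_F(J)\ge\lambda s^p$.
\item[(b)] Every component of $I'\setminus I$ has $\mu_F$-mass at least $\lambda E(I)^p$.
\end{enumerate}
Then $\lambda E(I)^P=O(\gamma(I'))$ and $\lambda\,(N^{-\beta}V(I))^P=O(\gamma(I'))$.
\end{lemma}

\begin{proof}
Let $u\in I\cap[\ell]$ and $0<D\le\norm{\xi(u)}$. Let $J=J(u,D)$ be the largest interval containing $u$ on which both $X$ and $Y$ stay within $D/4$ of their values at $u$. On $J$ we have $\norm\xi\ge D/2$, and $\osc_J\xi\le D$. The assumption on $Q$ gives $J\subseteq[0,\ell+1]$. We claim that
\begin{equation}\label{eq:claim}
\gamma(J\cap I')\ge\lambda(D/4)^P .
\end{equation}

Let $i=\phi(u)$ and $j=\chi(u)$. By tightness and symmetry, we may assume that $x_i$ has residual $\norm{\xi(u)}\ge D$. Consider a step that meets $J$ and on which $X$ moves. Let $i'$ be the value of $\phi$ at the end of this step that is nearer to $u$. Either $i'=i$, or all times at which $\phi=i'$ lie in $J$. In both cases $x_{i'}$ has residual at least $D/2$. Hence $\gamma\ge(D/2)^2\mu_X$ on $J$. There are three cases.
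\begin{enumerate}
\itemsep0em
\item If $J\not\subseteq I'$, then $J$ contains a component of $I'\setminus I$, and (b) gives \eqref{eq:claim}.
\item If $J\subseteq I'$ and $\osc_JX\ge D/4$, then (a) gives \eqref{eq:claim}.
\item Otherwise $\norm{Y-Y(u)}=D/4$ at both ends of $J$. So all times at which $\chi=j$ lie in $J$, and $y_j$ has residual at least $D/2$. The argument above now yields $\gamma\ge(D/2)^2\mu_Y$ on $J$, and (a) for $Y$ gives \eqref{eq:claim}.
\end{enumerate}
The first assertion follows by taking $D=E(I)$.

For the second assertion, take a sequence $(u_a)$ that attains $V(I)$. For $D>0$, let $A$ be the set of indices $a$ with $\norm{\xi(u_a)-\xi(u_{a-1})}>2D$. For $a\in A$, choose $v\in\{u_{a-1},u_a\}$ with $\norm{\xi(v)}\ge D$, and put $J_a=J(v,D)$. If $a<b<c$ lie in $A$, then $J_a$ and $J_c$ are disjoint. Otherwise their union would contain $[u_{b-1},u_b]$, although $\xi$ oscillates by at most $2D$ on that union. So no time lies in more than two of the $J_a$, and \eqref{eq:claim} gives $\abs A\lambda(D/4)^P\le2\gamma(I')$.

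Consequently, the $m$-th largest increment is at most $8\,(2\gamma(I')/(m\lambda))^{1/P}$. Summing the $p$-th powers over $m\le N$ gives $V(I)^p=O\bigl(N^{2/P}(\gamma(I')/\lambda)^{p/P}\bigr)$. This is the assertion, because $\beta p=2/P$.
\end{proof}

\subsection{Normal Forms from Edge Lengths}\label{sub:edges}

In this section $p\le1$, and we prescribe only the total mass of each edge. This determines the weights and the walks. The speed $Q$ and the distribution of mass within edges can then be chosen in the proof. Let $E$ be the larger of the two values of $E(\R)$ for $\xi$ and $\xi'$, and define $V$ likewise. We assume $E>0$, since otherwise $\delta_\rho(x,z)=0$.

\begin{lemma}\label{lem:edges}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, non-decreasing, and subadditive, with $\omega(v)=\lambda v^p$ for $v\le2E$ and some $\lambda>0$. Suppose that the edges of $x,y,z$ have the following properties.
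\begin{enumerate}
\itemsep0em
\item[(a)] All outer edges have the same mass, which is at least $\omega(E)$.
\item[(b)] An inner edge of length $v$ has mass at least $\omega(v)$ and at most $9\omega(v)$ plus a non-negative remainder.
\item[(c)] The remainders of each time series sum to at most $R$.
\end{enumerate}
Then $\lambda E^P=O(\Gamma)$, $\lambda V^pE^2=O(n^{2/P}\Gamma)$, and $\delta_\rho(x,z)^2=O(n^{2/P}\Gamma+RE^2)$.
\end{lemma}

\begin{proof}
Set $Q=E$. Every edge of length $v$ now has mass at least $\omega(v)$. We distribute this mass so that each piece of length $v'$ at either end of the edge has mass at least $\omega(v')/2$. On an interval $J\subseteq[0,\ell+1]$ that contains an integer, a curve $F\in\{X,Y,Z\}$ traverses a sequence of such pieces. Subadditivity gives $\mu_F(J)\ge\omega(\osc_JF)/2$. So Lemma~\ref{lem:charging} applies with $I=I'=\R$ and $\lambda/2$. By \eqref{eq:total}, we obtain $\lambda E^P=O(\Gamma)$ and $\lambda(N^{-\beta}V)^P=O(\Gamma)$. These two bounds imply the second claim.

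It remains to estimate the sum in \eqref{eq:target}. Recall that $X-Z=\xi-\xi'$. The two outer steps contribute $O(\Gamma)$ by (a) and \eqref{eq:both}. On any other step $\sigma$, let $v$ be the least of the distances travelled by $X$, $Y$, and $Z$. Let $\Delta,\Delta'\le2E$ be the norms of the increments of $\xi,\xi'$ on $\sigma$. No curve travels more than $v+\Delta+\Delta'$. Apart from remainders, $\mu_X(\sigma)$ and $\mu_Z(\sigma)$ are therefore at most
\[
9\omega(v)+9\lambda(\Delta^p+{\Delta'}^p).
\]
If $v>0$, then all three curves move and have mass at least $\omega(v)$ on $\sigma$. By \eqref{eq:both} and \eqref{eq:total}, the terms $9\omega(v)$ contribute $O(\Gamma)$ in total. The second terms contribute $O(\lambda V^pE^2)$, and the remainders contribute $O(RE^2)$.
\end{proof}

\begin{theorem}\label{thm:upper-real}
There is an absolute constant $C$ such that $K(n,L)\le C\bigl(\sqrt{n/\log(2L/n)}+n^{1/3}\bigr)$ for all $L\ge n$.
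\end{theorem}

\begin{proof}
For $L<9n$ we use Example~\ref{ex:condensed}. Otherwise let $p=1$ and $M=n/\ln(L/(3n))$. For $x\in\T_n$ and $u>0$, define
\[
c_x(u)=\sum_{i<\abs x}\min\Bigl\{1,\frac{\norm{x_{i+1}-x_i}}u\Bigr\}
\qquad\text{and}\qquad
g_x(u)=\exp\Bigl(\frac{n-c_x(u)}M\Bigr).
\]
An inner edge of length $v$ receives the mass $\int_v^\infty vu^{-2}g_x(u)\,du$. An outer edge receives the mass $\exp(n/M)$. All masses lie between $1$ and $\exp(n/M)$, so $L(\rho)\le3n\exp(n/M)=L$.

Given $x,y,z$, put $u_0=\max\{2E,V/M\}$. For $u\ge u_0$, a comparison step by step gives $\abs{c_x(u)-c_y(u)}\le V/u\le M$, and likewise for $z$. Hence $g_x(u)$ and $g_z(u)$ are within a factor of $3$ of $g_y(u)$. For $v>0$, define
\[
\omega(v)=\frac13\int_{\max\{v,u_0\}}^\infty\frac v{u^2}\,g_y(u)\,du
=\frac13\int_0^1\bigl(g_y\mathbf 1_{[u_0,\infty)}\bigr)(v/s)\,ds ,
\]
and let $\omega(0)=0$. The second expression shows that $\omega$ is non-decreasing. The first shows that $\omega$ is continuous and that $\omega(v)/v$ is non-increasing, so $\omega$ is subadditive. It also shows that $\omega(v)=\lambda v$ for $v\le u_0$, where $\lambda u_0\ge g_y(u_0)/3$.

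Conditions (a) and (b) of Lemma~\ref{lem:edges} hold. The remainder of an inner edge of $x$ is $\int_v^{u_0}vu^{-2}g_x(u)\,du$ if its length $v$ is less than $u_0$, and zero otherwise. These remainders sum to
\[
\int_0^{u_0}-c_x'(u)\,g_x(u)\,du=M\int_0^{u_0}g_x'(u)\,du\le Mg_x(u_0)\le9M\lambda u_0 .
\]
The same bound holds for $y$ and $z$, so we may take $R=9M\lambda u_0$. Then
\[
RE^2\le18M\lambda E^3+9\lambda VE^2=O\bigl((M+n^{2/3})\Gamma\bigr)
\]
by the first two claims of Lemma~\ref{lem:edges}. The third claim gives $K(\rho)^2=O(M+n^{2/3})$.
\end{proof}

\subsection{Clocks and Masses}\label{sub:clocks}

We now construct measures for $\T_{n,q}$ and $p>1$. Put
\[
Q=q,\qquad B=B_0\log(nq),\qquad \eps=B^{-p-1},
\]
and let $h$ be the least integer with $\eps^4B^h\ge12qN^{1/p}$. Here $B_0$ is a large constant that depends on $p$. The implied constants below do not depend on $B_0$. Since $h=O(\log(nq))$, we can choose $B_0$ so that each product of at most $h$ factors $1+O(1/B)$ occurring below lies in $[0.99,1.01]$.

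Let $F$ be the curve of a time series in $\T_{n,q}$, or one of $X,Y,Z$. With $\Phi(u)=\min\{u,u^p\}$, we measure the activity of $F$ at \emph{scale} $k\in\{0,\dots,h\}$ by
\[
S_k(I)=\eps\,\sup\sum_a\Phi\Bigl(\frac{\norm{F(t_a)-F(t_{a-1})}}{\eps B^k}\Bigr).
\]
The supremum runs over finite increasing sequences in the bounded interval $I$. The \emph{clock} of scale $k$ is $T_k(t)=S_k([1,t])$ for $t\ge1$ and $T_k(t)=-S_k([t,1])$ for $t\le1$. It is non-decreasing and unbounded in both directions. It is continuous because $\Phi$ and $F$ are Lipschitz. We write
\[
\nu_k=dT_k,\qquad \tau_k(s,t)=\abs{T_k(s)-T_k(t)},\qquad I_k(t,u)=\{s:\tau_k(s,t)\le u\}.
\]
The clock maps $\nu_k$ to Lebesgue measure, so $\nu_k(I_k(t,u))=2u$.

Since $u-1\le\Phi(u)\le u$, adjacent closed intervals satisfy $0\le S_k(I\cup J)-S_k(I)-S_k(J)\le2\eps$. Hence
\begin{equation}\label{eq:additive}
\abs{\nu_k(I)-S_k(I)}\le2\eps ,
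\end{equation}
and $\nu_k(I)\ge S_k(I)$ if $I$ lies on one side of time $1$. For $c\ge1$ we have $c\,\Phi(u)\le\Phi(cu)\le c^p\Phi(u)$. This gives
\begin{gather}
B^{-p}\nu_k(I)-3\eps\ \le\ \nu_{k+1}(I)\ \le\ B^{-1}\nu_k(I)+3\eps,\label{eq:scales}\\
\nu_k(I)\ \ge\ \Phi\bigl(\osc_IF/(2B^k)\bigr).\label{eq:osc}
\end{gather}
For \eqref{eq:osc}, split $I$ at time $1$ and keep a part with at least half of the oscillation.

The measure of $F$ is defined by
\[
\theta_k(t)=\frac12\int e^{-\tau_k(s,t)}\,\nu_{k+1}(ds),\qquad
f_k=B^{ph}\prod_{l=k}^{h-1}\theta_l,\qquad
\mu=f_0\,\nu_0 .
\]
The factor $\theta_k$ is a smoothed ratio of two consecutive clocks, and $f_k$ will turn out to be the mass per unit of clock $k$. The clocks of $X$ are the clocks of $\bar x$ composed with $\phi$. So if $\mu_x$ denotes the measure of $\bar x$, then the measure of $X$ is the measure $\mu_X$ of Section~\ref{sub:axis}.

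By Fubini's theorem,
\begin{equation}\label{eq:layer}
\theta_k(t)=\frac12\int_0^\infty e^{-u}\,\nu_{k+1}(I_k(t,u))\,du .
\end{equation}
Thus \eqref{eq:scales} gives $\theta_k\ge B^{-p}(1-2/B)$, and therefore
\begin{equation}\label{eq:decay}
f_l\ge0.99\,B^{p(l-k)}f_k\qquad\text{for }l\le k .
\end{equation}
In particular $f_0\ge0.99$. Every edge has length at least one and hence $\nu_0$-mass at least $1-3\eps$. So its mass is at least $1/2$, and \eqref{eq:weights} defines a normal form $\rho$.

The function $\ln\theta_l$ is $1$-Lipschitz with respect to $\tau_l$. By \eqref{eq:scales}, we have $\tau_l\le B^{k-l}\tau_k+6\eps$ for $l\ge k$. Summing over $l$ gives
\begin{equation}\label{eq:smooth}
\abs{\ln f_k(s)-\ln f_k(t)}\le2\tau_k(s,t)+6/B .
\end{equation}

The next lemma shows that mass is nearly conserved between scales.

\begin{lemma}\label{lem:mass}
Let $I$ be an interval with $\nu_k(I)\le20$, and let $t\in I$.
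\begin{enumerate}
\itemsep0em
\item We have $\mu(I)=O(f_k(t))$.
\item Every interval $J\subseteq I$ with $\nu_k(J)\ge1$ satisfies $\mu(J)=\Omega(f_k(t))$.
\item Every interval $J\subseteq I$ satisfies $\mu(J)=\Omega\bigl(B^{-p(k+1)}f_k(t)\,(\osc_JF)^p\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in\{3,13\}$ and $g=\exp(-a\tau_k(\cdot,t))$. Let $l<k$. By \eqref{eq:scales} and \eqref{eq:smooth}, the values of $\ln(gf_{l+1})$ at times $s$ and $s'$ differ by $O((\tau_l(s,s')+1)/B)$. Hence
\[
\frac12\int e^{-\tau_l(s,s')}(gf_{l+1})(s')\,\nu_l(ds')=\bigl(1+O(1/B)\bigr)(gf_{l+1})(s).
\]
Integration against $\nu_{l+1}(ds)$ gives $\int gf_l\,d\nu_l=(1+O(1/B))\int gf_{l+1}\,d\nu_{l+1}$. So $\int g\,d\mu$ is within one percent of $\int gf_k\,d\nu_k$. By \eqref{eq:smooth}, the latter lies between $2e^{-6/B}f_k(t)/(a+2)$ and $2e^{6/B}f_k(t)/(a-2)$. We obtain
\[
\int e^{-3\tau_k(\cdot,t)}\,d\mu\le2.1f_k(t)\qquad\text{and}\qquad\int e^{-13\tau_k(\cdot,t)}\,d\mu\ge0.13f_k(t).
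\]
The first inequality proves Part~1. Times with $\tau_k(\cdot,t)\ge1/2$ contribute at most $2.1e^{-5}f_k(t)$ to the second integral. Hence the set $\{\tau_k(\cdot,t)<1/2\}$ has mass at least $0.1f_k(t)$. This holds for every time $t$. Applying it at a clock midpoint of $J$ and using \eqref{eq:smooth} proves Part~2.

For Part~3, let $v=\osc_JF$. By \eqref{eq:osc}, we have $v\le40B^k$. By \eqref{eq:decay} and \eqref{eq:smooth}, we have $f_l=\Omega(B^{p(l-k)}f_k(t))$ on $I$ for all $l\le k$. If $v<2$, then $\nu_0(J)\ge(v/2)^p$, and the claim follows with $l=0$. Otherwise take the largest $l\le k$ with $2B^l\le v$. Then $B^l\ge v/(40B)$ and $\nu_l(J)\ge1$. Part~2 at scale $l$, applied to a subinterval of $J$ of $\nu_l$-mass one, gives $\mu(J)=\Omega(B^{p(l-k)}f_k(t))$. This implies the claim.
\end{proof}

For a curve $H$, let $\norm H_{p,I}=\sup\bigl(\sum_a\norm{H(t_a)-H(t_{a-1})}^p\bigr)^{1/p}$ be its $p$-variation on $I$. If $H$ is polygonal, then the sum is convex in the times $t_a$ as long as each stays in its linear piece. So the supremum is attained at breakpoints and at the ends of $I$.

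\begin{lemma}\label{lem:length}
We have $L(\rho)\le B^{O(1)}nq^p$. Moreover, the first and the last quarter of an edge each carry a fraction $\Omega(B^{-2p})$ of its mass.
\end{lemma}

\begin{proof}
On $I=[0,\abs x+1]$ we have $\norm{\bar x}_{p,I}\le4q(n+1)^{1/p}\le\eps^4B^h$. Since $\Phi(u)\le u^p$, this gives $\nu_h(I)\le1$. By Lemma~\ref{lem:mass} and the choice of $h$, we get $\abs{\rho(x)}\le4\mu_x(I)=O(B^{ph})\le B^{O(1)}nq^p$.

For an edge of length $v\in[1,2q]$, take the least $k\ge0$ with $B^k\ge v$. Then $k\le h$, and the edge has $\nu_k$-mass at most $1+2\eps$. The second claim follows from Parts~1 and~3 of Lemma~\ref{lem:mass}.
\end{proof}

\subsection{Normal Forms for Quantized Time Series}\label{sub:quant}

We return to the curves $X,Y,Z$ and mark their clocks by superscripts. We measure the errors on an interval $I$ by
\[
U(I)=\sum_{H\in\{\xi,\xi'\}}\Bigl(\sup_I\norm H+N^{-\beta}\norm H_{p,I}\Bigr).
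\]
Scale $l$ is \emph{good} at time $t$ if the window $W_l=I^Y_l(t,B)$ satisfies
\[
U(W_l)\le\eps^4N^{-\beta}B^l .
\]
The errors have norm at most $2q$, so $U\le12qN^{1/p-\beta}$. Hence scale $h$ is always good. The next lemma shows that good scales make the masses of the three curves comparable.

\begin{lemma}\label{lem:stable}
Suppose that the scales $k,\dots,h$ are good at $t$, and let $F\in\{X,Z\}$. Then $\abs{\nu^F_k(I)-\nu^Y_k(I)}\le5\eps$ for all intervals $I\subseteq W_k$, and $f^F_k(t)/f^Y_k(t)\in[1/2,2]$.
\end{lemma}

\begin{proof}
Let $\zeta=\eps/B^2$. By distinguishing whether $b\le\zeta a$, we see that $\Phi(a+b)\le(1+\zeta)^p\Phi(a)+(2b/\zeta)^p$ for all $a,b\ge0$. Let $l\ge k$ and $I\subseteq W_l$. Then $\norm{F-Y}_{p,I}\le\eps^4B^l$, and so
\[
S^F_l(I)\le(1+\zeta)^pS^Y_l(I)+\eps\,(2\eps^2B^2)^p .
\]
The same holds with $F$ and $Y$ exchanged. Since $S_l^Y(I)\le2B+1$ and $\eps\le B^{-2}$, the two activities differ by $O(\eps/B)$, and thus by at most $\eps$. With \eqref{eq:additive} we get
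\begin{equation}\label{eq:close}
\abs{\nu^F_l(I)-\nu^Y_l(I)}\le5\eps\qquad\text{for all }l\ge k\text{ and all intervals }I\subseteq W_l .
\end{equation}

Now let $k\le l<h$ and $u\le B-1$. By \eqref{eq:close}, we have $I^F_l(t,u)\subseteq I^Y_l(t,u+5\eps)$ and $I^Y_l(t,u)\subseteq I^F_l(t,u+5\eps)$. Both intervals of radius $u$ lie in $W_l$, and $W_l\subseteq W_{l+1}$ by \eqref{eq:scales}. So \eqref{eq:close} at scale $l+1$ applies to them. The range $u>B-1$ contributes at most $\eps$ to \eqref{eq:layer}. It follows that
\[
\theta^F_l(t)\le e^{5\eps}\theta^Y_l(t)+4\eps ,
\]
and the same holds with $F$ and $Y$ exchanged. Both values are at least $B^{-p}/2=B\eps/2$, so their ratio is $1+O(1/B)$. Multiplying over $l$ completes the proof.
\end{proof}

Let $\mathcal A$ be the set of times $t\in[0,\ell+1]$ with $\norm{X(t)-Z(t)}\ge1/2$. Scale $0$ is not good at any $t\in\mathcal A$. Hence there is a unique $k(t)\in[h]$ such that the scales $k(t),\dots,h$ are good at $t$ and scale $k(t)-1$ is not. At this transition, the errors are small enough for the masses to be comparable and large enough to be paid for by $\gamma+\gamma'$.

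\begin{lemma}\label{lem:local}
Let $t\in\mathcal A$ and $k=k(t)$. Put $J_j=I^Y_k(t,2j)$ for $j=1,2,3$. Then
\[
\int_{J_1}\norm{X-Z}^2\,d(\mu_X+\mu_Z)\le B^{O(1)}n^{2/P}(\gamma+\gamma')(J_3).
\]
\end{lemma}

\begin{proof}
Put $f=f^Y_k(t)$ and $\eta=\eps^4N^{-\beta}B^k$. By \eqref{eq:scales}, we have $W_{k-1}\subseteq J_1\subseteq J_3\subseteq W_k$. Therefore
\begin{equation}\label{eq:transition}
\eta/B<U(J_1)\le U(J_3)\le\eta\le B^k .
\end{equation}
Let $F\in\{X,Y,Z\}$. By Lemma~\ref{lem:stable}, we have $\nu^F_k(J_3)\le20$, and the four components of $J_3\setminus J_2$ and $J_2\setminus J_1$ have $\nu^F_k$-mass at least one. Lemmas~\ref{lem:mass} and~\ref{lem:stable} show that $\mu_F(J_3)=O(f)$ and that each of these components has $\mu_F$-mass $\Omega(f)$. In particular, the integral in question is $O(f\eta^2)$.

Together with Part~3 of Lemma~\ref{lem:mass}, these bounds verify the hypotheses of Lemma~\ref{lem:charging} for $I=J_2$, $I'=J_3$, and $\lambda=cB^{-p(k+1)}f$, where $c>0$ is a small constant. Hence
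\begin{equation}\label{eq:integer}
\lambda E(J_2)^P+\lambda\,(N^{-\beta}V(J_2))^P=O(\gamma(J_3)).
\end{equation}

We extend this to non-integer times by showing that $\lambda\norm{\xi(s)}^P=O(\gamma(J_3))$ for every $s\in J_1$. Since $J_1$ meets $[0,\ell+1]$ and $\xi$ is constant on either side of $[1,\ell]$, we may assume $s\in[0,\ell+1]$. A step containing $s$ has an endpoint $u\in[\ell]$ with $\norm{\xi(u)}\ge\norm{\xi(s)}$. If $u\in J_2$, we use \eqref{eq:integer}. Otherwise the step contains a component of $J_2\setminus J_1$. This component has mass $\Omega(f)$ under both $\mu_X$ and $\mu_Y$, so both curves move on the step. Then \eqref{eq:both} gives $\gamma(J_3)=\Omega(f\norm{\xi(s)}^2)$. This suffices, because $\norm{\xi(s)}\le B^k$.

Finally, $\norm\xi_{p,J_1}\le V(J_2)+4\sup_{J_1}\norm\xi$. The same bounds hold for $\xi'$, and so $\lambda U(J_1)^P=O((\gamma+\gamma')(J_3))$. With \eqref{eq:transition} we conclude that
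\[
f\eta^2=c^{-1}B^p\,(B^k/\eta)^p\,\lambda\eta^P\le B^{O(1)}N^{\beta p}\,(\gamma+\gamma')(J_3).
\]
Since $\beta p=2/P$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper-quant}
For every $p>0$ there is a constant $C$ such that, for all $d$ and all $n,q\ge2$, some normal form $\rho$ on $\T_{n,q}$ satisfies
\[
K(\rho)\le C\,n^{1/(p+2)}\log^C(nq)\qquad\text{and}\qquad L(\rho)\le C\,nq^p\log^C(nq).
\]
For $p\le1$ the logarithmic factors can be omitted.
\end{theorem}

\begin{proof}
For $p\le1$, give an inner edge of length $v$ the mass $v^p\ge1$ and an outer edge the mass $(2q)^p$. The length is $O(nq^p)$. Lemma~\ref{lem:edges} with $\omega(v)=v^p$ and $R=0$ gives $K(\rho)=O(n^{1/P})$.

For $p>1$, we use the normal form of Section~\ref{sub:clocks}. Its length is bounded in Lemma~\ref{lem:length}. Consider a step $\sigma$, and let $D=\max_\sigma\norm{X-Z}$. This maximum is attained at an endpoint, where $X-Z$ is an integer vector. So $D=0$ or $D\ge1$. In the second case we have $\norm{X-Z}\ge D/2\ge1/2$ on the quarter of $\sigma$ next to that endpoint. By Lemma~\ref{lem:length} and \eqref{eq:target},
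\[
\delta_\rho(x,z)^2\le B^{O(1)}\int_{\mathcal A}\norm{X-Z}^2\,d(\mu_X+\mu_Z).
\]

For each $k\in[h]$, choose a maximal subset of $\{t\in\mathcal A:k(t)=k\}$ whose points have pairwise $\tau^Y_k$-distance greater than $2$. The intervals $J_1$ of the chosen points, taken over all $k$, cover $\mathcal A$. For fixed $k$, no time lies in more than six of the intervals $J_3$. Lemma~\ref{lem:local} and \eqref{eq:total} now give
\[
\delta_\rho(x,z)^2\le12h\,B^{O(1)}n^{2/P}\,\Gamma .
\]
Since $h\le B=B_0\log(nq)$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The factor $\sqrt n$ in the weak triangle inequality depends on how warping classes are represented. If a single normal form must serve all real-valued time series, then condensed forms are asymptotically optimal. If the length $n$ is bounded in advance, then longer representatives help, and we have determined the trade-off up to constants down to the factor $n^{1/3}$. If the values are quantized as well, then every positive power of $n$ is attainable with representatives of polynomial length.

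We do not know whether real-valued time series admit factors of smaller order than $n^{1/3}$. We also do not know the exact exponent of $q$ in a fixed dimension. Our upper bounds concern triples of time series, so they do not bound the distortion with respect to a metric, which would require control of arbitrarily long chains. Finally, $\delta_\rho$ can differ greatly from the dtw-distance of the original time series, and its value for classification and clustering has yet to be tested.

\end{document}
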